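\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\p}{\mathbf{p}}
\newcommand{\vp}{v^{\mathrm{pure}}}

\title{The Value of Randomization in a Classical Search Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A hider picks one of $n$ boxes, and a searcher inspects boxes one after another until the hider is detected. An inspection of box $i$ lasts $t_i$ time units and, if the hider is present, succeeds with probability $q_i$. To minimize the worst-case expected time to detection, the searcher must in general randomize. We ask how much the searcher loses by committing to a single search sequence. We prove that the largest relative loss, over all numbers of boxes, all search times and all detection probabilities at most $q$, is of order exactly $q^3/\log(1/q)$ as $q\to0$. For two boxes we also find the constant: the largest loss is asymptotic to $4q^3/(27e\log(1/q))$.
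\end{abstract}

\section{Introduction}

Consider a hider who is concealed in one of $n$ boxes, and a searcher who may inspect the boxes in any order and as often as needed. Each search of box $i$ lasts $t_i>0$ time units. If the hider is in that box, the search succeeds with probability $q_i\in(0,1)$, independently of all other searches. The game is zero-sum, and the searcher pays the hider the expected time to detection.

Against a known hiding distribution, it is best always to search a box with the largest current probability of detection per unit time, or Gittins index (Blackwell, reported in Matula, 1964). The game was studied with unit search times by Bram (1963). Clarkson, Lin and Glazebrook (2021) allow arbitrary search times and prove that the searcher has an optimal strategy. This strategy follows the index rule against an optimal hiding strategy and breaks ties at random. They remark that the randomization is usually necessary.

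Earlier work on pure search strategies mostly concerns when one of them is exactly optimal. For unit search times, Ruckle (1991) studies the best pure strategy and exhibits an optimal one when every $q_i=1/2$. The closest work to ours is Bui, Lidbetter and Lin (2023), which treats cyclic games, those in which the numbers $\log(1-q_i)$ are commensurable. Among other results, they show that an optimal pure strategy exists if the detection probabilities share a common value of at most $1/n$, and that none exists if the common value is large. For two boxes they also consider the best pure strategy when no pure strategy is optimal. Their constructions use the fact that ties in a cyclic game recur forever, so a box that loses one tie can be compensated at later ties for free. In almost every game, however, two boxes tie at most once.

This paper asks how much randomization is worth in an arbitrary game. Equivalently, how much does the searcher lose if the hider learns the search plan before hiding? Let $\Pi(q)$ be the supremum of the relative loss over all games whose detection probabilities are at most $q$, and let $\Pi_2(q)$ be the supremum over such games with two boxes. Our main results, Theorems \ref{thm:upper} and \ref{thm:two}, show that, as $q\to0$,
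\begin{equation}\label{eq:main}
\Big(\frac{4}{27e}+o(1)\Big)\frac{q^3}{\log(1/q)}\;=\;\Pi_2(q)\;\le\;\Pi(q)\;\le\;(2+o(1))\frac{q^3}{\log(1/q)}.
\end{equation}
The upper bound is uniform in the number of boxes and in the search times. We know of no earlier bound of this kind.

The rate has the following explanation. Breaking a tie deterministically changes the expected times to detection by a relative amount of order $q^2$. The searcher can repair this change by later violating the index rule, at a cost proportional to the relative gap between the two indices involved. Gaps of order $q$ are always available, which suggests the rate $q^3$. Yet two boxes that have tied once must come close to tying again. Continued fractions show that gaps of order $q/\log(1/q)$ occur early enough and often enough to be used, and an example shows that the searcher cannot rely on smaller ones.

Section \ref{sec:model} sets up the game and gives simple bounds valid for all $q$. Section \ref{sec:upper} proves the upper bound in \eqref{eq:main}. Section \ref{sec:two} finds the sharp constant for two boxes, and Section \ref{sec:concl} concludes.

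\section{Model and Preliminaries}\label{sec:model}

A search game $G$ is specified by $n\ge2$ and the pairs $(t_i,q_i)$. A pure search strategy is a \emph{search sequence} $\xi\in\mathcal C\equiv\{1,\dots,n\}^\infty$. Write $V_i(\xi)$ for the expected time to detection when the hider is in box $i$, let $V\equiv(V_1,\dots,V_n)$, and extend $V$ to mixed search strategies $\eta$ by taking expectations. Let $v^*$ be the value of $G$.

\begin{definition}
Let $\vp\equiv\inf_{\xi\in\mathcal C}\max_iV_i(\xi)$. The \emph{value of randomization} in $G$ is $\pi(G)\equiv\vp/v^*-1$. For $q\in(0,1)$, $\Pi(q)$ is the supremum of $\pi(G)$ over all games with $\max_iq_i\le q$, and $\Pi_2(q)$ is the supremum over those with $n=2$.
\end{definition}

Throughout, $\max_iq_i\le q$ and
\begin{gather*}
r_i\equiv1-q_i,\qquad \lambda_i\equiv-\log r_i,\qquad \lambda\equiv-\log(1-q),\qquad L\equiv\log(1/\lambda),\\
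A\equiv\sum_i t_i/q_i,\qquad T\equiv\sum_it_i\le qA.
\end{gather*}
Asymptotic notation refers to $q\to0$, so that $\lambda\sim q$ and $L\sim\log(1/q)$. Implied constants never depend on $n$ or on the search times. We write $\{x\}$ for the fractional part of $x$.

\subsection{Levels and Arrays}

For $k\ge0$, call the $(k+1)$st search of box $i$ the \emph{look} $(i,k)$. A hiding strategy $\p=(p_1,\dots,p_n)$ is \emph{interior} if every $p_i>0$. Against an interior $\p$, the Gittins index of the look $(i,k)$ can be written as
\[
p_iq_ir_i^k/t_i=y\,e^{-s_i(k)},\qquad s_i(k)\equiv x_i+k\lambda_i,
\]
where $y>0$ is chosen so that $\min_ix_i=0$. We call $s_i(k)$ the \emph{level} of the look, and $\max_ix_i$ the \emph{spread} of $\p$. A \emph{Gittins search sequence} against $\p$ makes the looks in nondecreasing order of level. Looks of equal level are \emph{tied}.

We use the following facts from Clarkson et al.\ (2021, Proposition 3 and Theorems 6 and 7).

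\begin{theorem}\label{thm:CLG}
Both players have optimal strategies. Every optimal hiding strategy is interior, and some optimal search strategy mixes at most $n$ sequences. A pair $(\p,\eta)$ is optimal if and only if $\eta$ mixes only Gittins search sequences against $\p$ and $V_1(\eta)=\dots=V_n(\eta)$.
\end{theorem}

It will be convenient to record only the pairwise order of looks, as in the linear ordering formulations of machine scheduling (see Queyranne and Schulz, 1994).

\begin{definition}
An \emph{array} $z$ consists of numbers $z_{ij}(k,l)\in[0,1]$, for $i\ne j$ and $k,l\ge0$, such that $z_{ij}(k,l)+z_{ji}(l,k)=1$. Its payoffs are
\begin{equation}\label{eq:V}
V_i(z)\equiv\frac{t_i}{q_i}+\sum_{j\ne i}t_j\sum_{k,l\ge0}q_ir_i^k\,z_{ij}(k,l).
\end{equation}
It is a \emph{Gittins array} against an interior $\p$ if $z_{ij}(k,l)=1$ whenever $s_i(k)>s_j(l)$.
\end{definition}

A search strategy with finite payoffs almost surely schedules every look. It defines an array with the same payoffs, in which $z_{ij}(k,l)$ is the probability that $(i,k)$ is scheduled after $(j,l)$. A general array need not come from any strategy.

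Equation \eqref{eq:V} gives the \emph{exchange rule}: raising $z_{ij}(k,l)$ by $\alpha$, and hence lowering $z_{ji}(l,k)$ by $\alpha$,
\begin{equation}\label{eq:exchange}
\text{adds }\ \alpha yt_it_je^{-s_i(k)}\ \text{ to }p_iV_i\quad\text{and subtracts }\ \alpha yt_it_je^{-s_j(l)}\ \text{ from }p_jV_j.
\end{equation}
It also gives
\begin{equation}\label{eq:pairs}
\p\cdot V(z)=\sum_i\frac{p_it_i}{q_i}+y\sum_{i<j}t_it_j\sum_{k,l}\Big[z_{ij}(k,l)e^{-s_i(k)}+z_{ji}(l,k)e^{-s_j(l)}\Big].
\end{equation}
Minimizing term by term, we see that the arrays minimizing $\p\cdot V(z)$ are exactly the Gittins arrays against $\p$. This leads to the next lemma, which is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:relax}
Let $z$ be an array with finite payoffs. There exist $\delta\ge0$ and a Gittins array $\hat z$, against some interior hiding strategy, such that $V_i(\hat z)=V_i(z)-\delta$ for all $i$.
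\end{lemma}

We next relate the payoffs of a Gittins array to the spread.

\begin{lemma}\label{lem:spread}
If $z$ is a Gittins array against a hiding strategy of spread $D$, then
\[
|V_i(z)-A|\le(D+2\lambda)A\ \text{ for all }i,\qquad \max_iV_i(z)-\min_iV_i(z)\ge(1-e^{-D}-3\lambda)A.
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $Z$ be exponential with mean 1 and let $K\equiv\lfloor Z/\lambda_i\rfloor$, so that $P(K=k)=q_ir_i^k$. Then $V_i(z)=\sum_jt_jE[n_j]$, where $n_i\equiv K+1$ and $n_j\equiv\sum_lz_{ij}(K,l)$ for $j\ne i$. Because $z$ is a Gittins array,
\[
(s_i(K)-x_j)^+/\lambda_j\le n_j\le(s_i(K)-x_j)^+/\lambda_j+1\qquad\text{for all }j.
\]
Also $x_i+Z-\lambda\le s_i(K)\le x_i+Z$ and $(1-q)A\le\sum_jt_j/\lambda_j\le A$. Let $\psi(x)\equiv E[(x+Z)^+]$, which equals $1+x$ for $x\ge0$ and $e^x$ for $x\le0$. Since $T\le\lambda A$, we obtain
\[
\Big|V_i(z)-\sum_j\frac{t_j}{\lambda_j}\psi(x_i-x_j)\Big|\le\lambda A.
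\]
The first claim follows because $e^{-D}\le\psi\le1+D$ on $[-D,D]$. For the second, compare a box with $x_i=D$ and a box with $x_i=0$, and note that $\psi(D-x)-\psi(-x)=D-x+1-e^{-x}\ge1-e^{-D}$ for $x\in[0,D]$.
\end{proof}

An optimal search strategy has equal payoffs. Hence Lemma \ref{lem:spread} shows that, for any optimal hiding strategy $\p$,
\begin{equation}\label{eq:approx}
\text{the spread of $\p$ is }O(q),\qquad p_i=(1+O(q))\frac{t_i}{q_iA},\qquad v^*=(1+O(q))A.
\end{equation}

\subsection{Acyclic Games and First Bounds}

Following Clarkson et al.\ (2021), call a game \emph{acyclic} if $\lambda_i/\lambda_j$ is irrational whenever $i\ne j$. In an acyclic game, any two boxes tie at most once.

\begin{lemma}\label{lem:acyclic}
The suprema defining $\Pi(q)$ and $\Pi_2(q)$ may be restricted to acyclic games.
\end{lemma}

\begin{proof}
Given $G$, choose acyclic games $G_m$ with the same search times, whose detection probabilities converge to those of $G$ from below. Each $V_i(\xi)$ is nonincreasing in $q_i$, so $\vp(G_m)\ge\vp(G)$. Let $\eta$ be a finite optimal mixture in $G$. Its sequences are Gittins search sequences against an interior strategy, so the completion time of the look $(i,k)$ grows at most linearly in $k$. Therefore $V_i(\eta)$ is continuous in $q_i$, and $\limsup_m v^*(G_m)\le v^*(G)$. It follows that $\liminf_m\pi(G_m)\ge\pi(G)$.
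\end{proof}

\begin{proposition}\label{prop:allq}
For every $q\in(0,1)$ we have $\Pi(q)\le\min(1,2q^2)$. Moreover, $\Pi(q)\to1$ as $q\to1$.
\end{proposition}

\begin{proof}
Let $p_i=t_i/(q_iA)$, so that $y=1/A$ and every $x_i=0$. Using $\min(r_i^k,r_j^l)\ge r_i^kr_j^l$ in \eqref{eq:pairs} gives $v^*\ge A^{-1}\sum_{i\le j}t_it_j/(q_iq_j)\ge A/2$.

If the looks $(i,k)$ are made in nondecreasing order of $(k+1)q_i$, then $(i,k)$ is completed by time $(k+1)q_iA$. Averaging over $k$ gives $\vp\le A$, so $\Pi(q)\le1$.

In an acyclic game, two Gittins arrays against an optimal $\p$ differ on at most one pair of looks for each pair of boxes. By \eqref{eq:V}, any Gittins search sequence $\xi$ against $\p$ thus has $V_i(\xi)\le v^*+qT\le(1+2q^2)v^*$. Now apply Lemma \ref{lem:acyclic}.

Finally, $n$ identical boxes with unit search times have $v^*=n/q-(n-1)/2$ (Ruckle, 1991), while $\vp\ge n$. Letting $n\to\infty$ and then $q\to1$ proves the last claim.
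\end{proof}

\section{Near-Optimal Search Sequences}\label{sec:upper}

The aim of this section is to prove the upper bound in \eqref{eq:main}. We build a search sequence in stages. Each stage fixes a block of looks, breaks the ties within it, and repairs the resulting imbalance at later near ties.

\subsection{Recurrence of Near Ties}

We start with a dichotomy for irrational rotations, which is also used in Section \ref{sec:two}.

\begin{lemma}\label{lem:dioph}
Fix $\epsilon\in(0,1)$. For all sufficiently small $\mu>0$, with $\ell\equiv\log(1/\mu)$, every irrational $\theta>1$ satisfies at least one of the following.
\begin{enumerate}
\item[{[A]}] There are coprime integers $a\ge b\ge1$ with $b\le\ell^2$ and $|b\theta-a|\le\mu/((1-\epsilon)\ell)$.
\item[{[B]}] The sum of $e^{-k\mu}$ over the integers $k$ with $k\mu\ge\sqrt\ell$ and $\{k\theta\}\le8/\ell^2$ is at least 10.
\end{enumerate}
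\end{lemma}

\begin{proof}
Let $a/b$ be the last continued fraction convergent of $\theta$ with $b\le\ell^2$, and let $a'/b'$ be the next one. Then $b'>\ell^2$, $|b\theta-a|<1/b'$ and $|b'\theta-a'|<1/b'$. If $b'\ge(1-\epsilon)\ell/\mu$, then [A] holds.

Suppose instead that $b'\le J\equiv\lfloor(1-\epsilon)\ell/\mu\rfloor$, and put $\delta\equiv8/\ell^2$. As $k$ runs over $b'$ consecutive integers, the points $k\theta$ modulo 1 are obtained from $b'$ equally spaced points by moving each less than $1/b'$. So at least $\delta b'-3\ge\delta b'/2$ of these integers have $\{k\theta\}\le\delta$. Consequently, at least $\delta J/4$ of the $J$ consecutive integers starting at $\lceil\sqrt\ell/\mu\rceil$ have this property. Each satisfies $k\mu\le\sqrt\ell+(1-\epsilon)\ell$. The sum in [B] is therefore at least
\[
(\delta J/4)\,e^{-\sqrt\ell}\mu^{1-\epsilon}\sim2(1-\epsilon)\,e^{\epsilon\ell-\sqrt\ell}/\ell,
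\]
which tends to infinity as $\mu\to0$.
\end{proof}

In case [A], choose the sign for which $\pm(b\theta-a)>0$. Then
\begin{equation}\label{eq:drift}
\{\pm k\theta\}\le\frac{k\mu}{(1-\epsilon)b\ell}\qquad\text{for every positive multiple $k$ of $b$.}
\end{equation}

For the rest of this section, fix $\epsilon\in(0,1/4)$, let the game be acyclic, and set
\[
\gamma\equiv\frac{\epsilon(1+\epsilon)}{1-\epsilon}\cdot\frac{\lambda}{L}.
\]
``For small $q$'' means for all $q$ below a threshold depending only on $\epsilon$. Given an interior $\p$, call a look \emph{early} if its level is less than $\epsilon$, and \emph{late} otherwise. We say box $i$ \emph{can yield} to box $j$ if the sum of $e^{-s_j(l)}$ over the pairs $(k,l)$ satisfying
\begin{equation}\label{eq:yield}
\epsilon\le s_i(k)<s_j(l)\le s_i(k)+\gamma
\end{equation}
is at least 2.

\begin{lemma}\label{lem:yield}
For small $q$, if two boxes have tied early looks, then at least one of them can yield to the other.
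\end{lemma}

\begin{proof}
Suppose boxes $i$ and $j$ tie at level $s\in[0,\epsilon)$, with $\lambda_i>\lambda_j$. Apply Lemma \ref{lem:dioph} with $\mu=\lambda_i$ and $\theta=\lambda_i/\lambda_j$, noting that $\ell\ge L$. For each $k\ge1$, box $i$ has a look at level $s+k\mu$, and box $j$ has looks at the two levels $s+k\mu\mp\lambda_j\{\pm k\theta\}$.

In case [B], take the upper sign and the integers $k$ described there. Both looks are late, and their levels differ by at most $8\lambda/L^2\le\gamma$. Since $10e^{-s}\ge2$, box $j$ can yield to box $i$.

In case [A], take the sign in \eqref{eq:drift} and the multiples $k$ of $b$ with $\epsilon+\lambda\le k\mu\le\epsilon+\epsilon^2$. For each of them, both levels lie in $[\epsilon,1]$ and differ by at most $\gamma$, and the same box always has the smaller level. There are at least $(\epsilon^2-\lambda)/(\mu\ell^2)-1$ such multiples. This exceeds $2e$ for small $q$, so that box can yield to the other.
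\end{proof}

\subsection{Breaking a Tie among Many Boxes}

If box $i$ can yield to box $j$, we would like $i$ to win their tie, because $j$ can then be repaid cheaply. When many boxes tie at once, these preferences may form cycles. The following lemma finds an order for which the repayments can be routed through other boxes.

Given a linear order on the vertices of a tournament, call an arc $i\to j$ \emph{backward} if $j$ precedes $i$. A \emph{circulation} assigns numbers to the arcs so that inflow equals outflow at every vertex.

\begin{lemma}\label{lem:order}
For any finite tournament with arc weights $c_{ij}>0$, there exist a linear order of the vertices and a circulation $\phi$ such that $0\le\phi_{ij}\le c_{ij}$ on every arc and $\phi_{ij}=c_{ij}$ on every backward arc.
\end{lemma}

\begin{proof}
Take an order minimizing the total weight of the backward arcs, known as a median order. By the theorem of Hoffman (1960), a circulation between given lower and upper bounds exists if, for every vertex set $U$, the lower bounds on the arcs entering $U$ sum to at most the upper bounds on the arcs leaving $U$.

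Move $U$ to the end of the order, keeping the order within $U$ and within its complement. Among the arcs between the two sets, the backward ones are now exactly those leaving $U$. By minimality, their weight is at least the weight of the arcs between the two sets that were originally backward. This implies Hoffman's condition.
\end{proof}

\subsection{Constructing the Sequence}

For a finite list $\sigma$ of searches, let $m_i(\sigma)$ be the number of searches of box $i$ in it. Let $C_i(\sigma)$ be the expected time spent following $\sigma$, stopping on detection, when the hider is in box $i$. Call an array \emph{balanced} if it is a Gittins array against a hiding strategy of spread at most $\epsilon^2$. The next proposition carries out one stage.

\begin{proposition}\label{prop:step}
For small $q$ and any balanced array $z$, there exist a finite list $\sigma$ and a balanced array $\hat z$ such that, for all $i$,
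\[
r_i^{m_i(\sigma)}\le e^{-\epsilon+\epsilon^2}\qquad\text{and}\qquad C_i(\sigma)+r_i^{m_i(\sigma)}V_i(\hat z)\le V_i(z)+2(e^\gamma-1)qT.
\]
\end{proposition}

\begin{proof}
Let $z$ be a Gittins array against $\p$, where $\p$ has spread at most $\epsilon^2$.

First, we define $\sigma$. For each level $s<\epsilon$ at which two or more boxes tie, use Lemma \ref{lem:yield} to form a tournament on the tied boxes in which $i\to j$ only if $i$ can yield to $j$. Give this arc the weight $c_{ij}\equiv yt_it_je^{-s}$, and take an order and a circulation $\phi$ from Lemma \ref{lem:order}. Each pair of boxes appears in at most one tournament, since the game is acyclic. Because $ye^{-s}$ is an index of both boxes,
\begin{equation}\label{eq:c}
c_{ij}\le p_iqt_j\qquad\text{and}\qquad c_{ij}\le p_jqt_i.
\end{equation}
Let $\sigma$ list the early looks by level, breaking ties by these orders, and write $m_i\equiv m_i(\sigma)$. The first late look of each box has level in $[\epsilon,\epsilon+\lambda)$. Hence
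\begin{equation}\label{eq:m}
e^{-\epsilon-\lambda}\le r_i^{m_i}\le e^{-\epsilon+\epsilon^2}.
\end{equation}

Second, we turn $z$ into an array $\tilde z$ that begins with $\sigma$, by making two changes for each arc $i\to j$. Let $\zeta$ be the entry $z_{ij}(k,l)$ for the two tied looks. Let $\beta=1$ if the arc is backward, and $\beta=0$ otherwise.
\begin{enumerate}
\item Replace $\zeta$ by $\beta$. By \eqref{eq:exchange}, this adds $(\beta-\zeta)c_{ij}$ to $p_iV_i$ and subtracts the same amount from $p_jV_j$.
\item Let $f_{ij}\equiv\phi_{ij}-(\beta-\zeta)c_{ij}$. By Lemma \ref{lem:order}, $0\le f_{ij}\le2c_{ij}\le2yt_it_j$. The entries $z_{ij}(k,l)$ for the pairs in \eqref{eq:yield} are all 0. Since $i$ can yield to $j$, we can raise them to a common value in $[0,1]$ so that $p_jV_j$ falls by exactly $f_{ij}$. By \eqref{eq:exchange} and \eqref{eq:yield}, $p_iV_i$ then rises by $f_{ij}+\Delta_{ij}$, where $0\le\Delta_{ij}\le(e^\gamma-1)f_{ij}$.
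\end{enumerate}
Together, the two changes add $\phi_{ij}+\Delta_{ij}$ to $p_iV_i$ and subtract $\phi_{ij}$ from $p_jV_j$. When we sum over all arcs, the terms $\phi_{ij}$ cancel at every box. Using \eqref{eq:c}, we conclude that
\begin{equation}\label{eq:cost}
V_i(\tilde z)\le V_i(z)+2(e^\gamma-1)qT.
\end{equation}

Third, we examine what remains after $\sigma$. Let $z'$ and $\tilde z'$ be obtained from $z$ and $\tilde z$ by deleting the early looks and renumbering the late looks of each box from 0. In $\tilde z$, the early looks are ordered as in $\sigma$ and precede all late looks, so \eqref{eq:V} gives
\begin{equation}\label{eq:split}
V_i(\tilde z)=C_i(\sigma)+r_i^{m_i}V_i(\tilde z').
\end{equation}
The first late levels lie within $\lambda$ of one another, so $z'$ is a Gittins array against a strategy of spread at most $\lambda$. By Lemma \ref{lem:spread}, $|V_i(z')-A|\le3\lambda A$. The arrays $z'$ and $\tilde z'$ differ only through the changes of type 2, so \eqref{eq:c} gives $r_i^{m_i}|V_i(\tilde z')-V_i(z')|\le2e^\gamma qT$. With \eqref{eq:m}, this shows that $V_i(\tilde z')=(1+O(q))A$ for all $i$.

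Finally, apply Lemma \ref{lem:relax} to $\tilde z'$ to obtain a Gittins array $\hat z$. All payoffs fall by the same amount, so the payoffs of $\hat z$ differ from one another by $O(q)A$. By Lemma \ref{lem:spread}, the corresponding spread is $O(q)$, so $\hat z$ is balanced for small $q$. Since $V_i(\hat z)\le V_i(\tilde z')$, the result follows from \eqref{eq:m}, \eqref{eq:cost} and \eqref{eq:split}.
\end{proof}

Iterating Proposition \ref{prop:step} gives the main theorem of this section.

\begin{theorem}\label{thm:upper}
As $q\to0$, $\ \Pi(q)\le(2+o(1))\,q^3/\log(1/q)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:acyclic}, it suffices to consider acyclic games. Let $z_0$ be the array of an optimal search strategy. By Theorem \ref{thm:CLG} and \eqref{eq:approx}, $V_i(z_0)=v^*$ for all $i$, and $z_0$ is balanced for small $q$. For $\nu=0,1,\dots$, apply Proposition \ref{prop:step} to $z_\nu$ to obtain a list $\sigma_\nu$ and a balanced array $z_{\nu+1}$. Let $\xi$ be the concatenation $\sigma_0\sigma_1\cdots$.

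Fix a box $i$, and let $\rho_\nu\le e^{-(\epsilon-\epsilon^2)\nu}$ be the probability that a hider in box $i$ is missed by $\sigma_0,\dots,\sigma_{\nu-1}$. Then
\[
\rho_\nu C_i(\sigma_\nu)\le\rho_\nu V_i(z_\nu)-\rho_{\nu+1}V_i(z_{\nu+1})+2(e^\gamma-1)qT\rho_\nu.
\]
Summing over $\nu$ and using $T\le qA$ yields
\[
V_i(\xi)=\sum_{\nu\ge0}\rho_\nu C_i(\sigma_\nu)\le v^*+\frac{2(e^\gamma-1)q^2A}{1-e^{-\epsilon+\epsilon^2}}.
\]
By \eqref{eq:approx} and the definition of $\gamma$,
\[
\limsup_{q\to0}\frac{\Pi(q)L}{q^3}\le\frac{2\epsilon(1+\epsilon)}{(1-\epsilon)(1-e^{-\epsilon+\epsilon^2})}.
\]
The right-hand side tends to 2 as $\epsilon\to0$.
\end{proof}

\section{The Sharp Constant for Two-Box Games}\label{sec:two}

This section determines $\Pi_2(q)$ asymptotically, and thereby shows that the order in Theorem \ref{thm:upper} cannot be improved.

\subsection{Preliminary Properties}

Consider an acyclic game with two boxes, labelled so that $\theta\equiv\lambda_1/\lambda_2>1$. Take $q=q_1$, so that $\lambda=\lambda_1$. If an optimal hiding strategy produces no tie, then its only Gittins search sequence is optimal and $\pi(G)=0$.

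Suppose, then, that $\p$ ties the looks $(1,h)$ and $(2,h+\nu)$ at level $s$, where $\nu$ is an integer. There are two Gittins search sequences against $\p$. Let $\xi^+$ be the one that searches box 2 first at the tie, and let $\xi^-$ be the other. Write
\[
w\equiv r_1^h,\qquad c\equiv yt_1t_2e^{-s}=p_1q_1wt_2.
\]
If $\p$ is optimal, then \eqref{eq:approx} gives
\begin{equation}\label{eq:scale}
c\lambda_2/v^*=(1+O(q))\,p_1p_2w\,q^3/\theta^2.
\end{equation}
The following lemma locates the tie when the two detection probabilities are nearly equal.

\begin{lemma}\label{lem:near}
Suppose that $q\to0$, $\theta=1+d$ with $d=o(q)$, $hq=O(1)$ and $\nu=O(1)$. Then any Gittins array $z$ against $\p$ satisfies
\[
V_1(z)-V_2(z)=(\nu+w+o(1))\,t_1-(1-\nu-w+o(1))\,t_2,
\]
where the two coefficients depend only on $q_1$, $q_2$ and $z$.
\end{lemma}

\begin{proof}
Write \eqref{eq:V} as $V_1=t_1/q_1+t_2N_1$ and $V_2=t_2/q_2+t_1N_2$.

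For $k\ne h$, the number of looks in box 2 that precede $(1,k)$ is $(k+\nu+\lceil(k-h)d\rceil)^+$. Since $hd\to0$, the ceiling differs from the indicator of $k>h$ by at most $kd$. The positive part and the tie affect $O(1)$ values of $k$, each by $O(1)$. Averaging with the weights $q_1r_1^k$ gives $N_1=1/q_1-1+\nu+w+o(1)$.

Similarly, for $l\ne h+\nu$, the number of looks in box 1 that precede $(2,l)$ is $(l-\nu+\lceil(h+\nu-l)d/\theta\rceil)^+$. The ceiling differs from the indicator of $l<h+\nu$ by at most $ld$. As $r_2^{h+\nu}=w+o(1)$, we obtain $N_2=1/q_2-\nu-w+o(1)$.

Finally, $1/q_2-1/q_1=d/\lambda+O(q)=o(1)$. Substituting into $V_1-V_2=(1/q_1-N_2)t_1-(1/q_2-N_1)t_2$ completes the proof.
\end{proof}

\subsection{The Upper Bound}

\begin{proposition}\label{prop:up2}
As $q\to0$, $\ \Pi_2(q)\le(4/(27e)+o(1))\,q^3/L$.
\end{proposition}

\begin{proof}
Fix $\epsilon\in(0,1)$. The function $q^3/L$ is increasing for small $q$. So, by Lemma \ref{lem:acyclic}, it suffices to bound $\pi(G)$ along a sequence of acyclic games with $q=q_1\to0$, each having an optimal $\p$ with a tie. We may pass to subsequences freely.

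Choose a sign, and let $f\in[0,1]$ be the probability that an optimal search strategy gives to $\xi^\mp$. We may assume $f>0$, since otherwise $\pi(G)=0$. For $k\ge1$, the look $(1,h+k)$ is immediately preceded and followed in $\xi^\pm$ by looks in box 2, because $\lambda_2<\lambda_1$. For a set $E$ of positive integers, form $\xi$ from $\xi^\pm$ as follows. For each $k\in E$, swap $(1,h+k)$ with its predecessor if the sign is $+$, and with its successor if the sign is $-$. These swaps are disjoint, and the levels of the swapped looks differ by $g_k\equiv\lambda_2\{\pm k\theta\}$. By \eqref{eq:exchange},
\[
p_1(V_1(\xi)-v^*)=\pm c\Big(f-\sum_{k\in E}e^{-k\lambda}\Big),\qquad p_2(V_2(\xi)-v^*)=\mp c\Big(f-\sum_{k\in E}e^{-k\lambda\pm g_k}\Big).
\]
Put $\omega_k\equiv e^{-k\lambda}(p_2+p_1e^{\pm g_k})$, which lies between $e^{-(k+1)\lambda}$ and $e^{-(k-1)\lambda}$. If $\sum_{k\in E}\omega_k=f$, then $V_1(\xi)=V_2(\xi)$. In that case, adding the two equations and using \eqref{eq:scale} gives
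\begin{equation}\label{eq:pi2}
\pi(G)\le(1+O(q))\,\frac{p_1p_2w\,q^3}{\theta^2}\sum_{k\in E}\omega_k\{\pm k\theta\}.
\end{equation}

For small $q$, the numbers $\omega_k$ with $k$ of a given parity sum to at least 1, and each is at most the sum of the later ones. So every number in $[0,1]$ is the sum of some of them: take them in order, skipping any that would overshoot. (A similar greedy expansion appears in Lemma 9 of Bui et al., 2023.) Now suppose that $E_0$ consists of integers of one parity and that $\rho\equiv f-\sum_{k\in E_0}\omega_k\ge0$. Using the other parity, we can extend $E_0$ to a set $E$ with $\sum_{k\in E}\omega_k=f$, and this adds at most $\rho$ to the sum in \eqref{eq:pi2}. To choose the sign and $E_0$, apply Lemma \ref{lem:dioph} with $\mu=\lambda$.

In case [B], take the sign $+$. Among the integers described in [B], those of some parity have $\sum\omega_k\ge5$. Add them to $E_0$ in order, stopping just before the sum exceeds $f$. Then $\rho\le e^{\lambda-\sqrt L}$, so the sum in \eqref{eq:pi2} is at most $8/L^2+\rho=o(1/L)$. Thus $\pi(G)=o(q^3/L)$.

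In case [A], take the sign in \eqref{eq:drift}. Let $E_0$ consist of the least positive multiple $k$ of $b$ with $\omega_k\le f$. Then $\omega_k\ge e^{-(b+2)\lambda}f$, so $\rho\le(b+2)\lambda=o(1/L)$. By \eqref{eq:drift} and the inequality $xe^{-x}\le1/e$,
\[
\omega_k\{\pm k\theta\}\le\frac{e^\lambda\,k\lambda e^{-k\lambda}}{(1-\epsilon)bL}\le\frac{e^\lambda}{(1-\epsilon)\,e\,bL}.
\]
Since $\epsilon$ is arbitrary, it remains to show that
\begin{equation}\label{eq:427}
p_1p_2w/(b\theta^2)\le4/27+o(1).
\end{equation}

If $a\ge2$, then $b\le a-1$, so $1/(b\theta^2)=(1+o(1))b/a^2\le1/4+o(1)$. The left-hand side of \eqref{eq:427} is then at most $1/16+o(1)$. If $w\le1/2$, it is at most $1/8$. We are left with $a=b=1$ and $w>1/2$. Here $\theta-1=o(q)$ and $hq=O(1)$. The spread is $O(q)$ by \eqref{eq:approx}, so $\nu=O(1)$. Applying Lemma \ref{lem:near} to the optimal search strategy, and using \eqref{eq:approx}, gives
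\[
\nu+w=t_2/T+o(1)=p_2+o(1).
\]
Hence either $\nu\le-1$ and $p_2=o(1)$, or $\nu=0$ and $w=p_2+o(1)$. As $(1-p_2)p_2^2\le4/27$, both cases give \eqref{eq:427}.
\end{proof}

\subsection{The Lower Bound}

The preceding proof suggests that the worst games have $\p\approx(1/3,2/3)$, $f=1/e$ and $\theta\approx1+\lambda/L$. We now construct such games, and bound the payoff of every search sequence in them.

\begin{proposition}\label{prop:low2}
As $q\to0$, $\ \Pi_2(q)\ge(4/(27e)-o(1))\,q^3/L$.
\end{proposition}

\begin{proof}
Let $q_1=q$. Choose $M\in[L+2\sqrt L,\,L+2\sqrt L+1]$ such that $\theta\equiv1+\lambda/M$ is irrational; this determines $q_2$. Let $h\equiv\lfloor\log(3/2)/\lambda\rfloor$, so that $w\to2/3$. For any search times, let $\p$ be the hiding strategy that ties $(1,h)$ with $(2,h)$. The sequences $\xi^\pm$ do not depend on the search times. Let $\eta$ play $\xi^-$ with probability $1/e$ and $\xi^+$ otherwise. By Lemma \ref{lem:near},
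\[
V_1(\eta)-V_2(\eta)=(2/3+o(1))\,t_1-(1/3+o(1))\,t_2.
\]
We can therefore choose $t_1=1$ and $t_2=2+o(1)$ so that $V_1(\eta)=V_2(\eta)$. By Theorem \ref{thm:CLG}, $\p$ and $\eta$ are optimal. By \eqref{eq:approx} and \eqref{eq:scale}, $\p\to(1/3,2/3)$ and $c\lambda/v^*\sim4q^3/27$.

Fix a small $\epsilon>0$ and let $\kappa\equiv(1/e-2\epsilon)\lambda/M$. Since $M\sim L$, it suffices to show that $\vp\ge v^*+c\kappa$ for small $q$. Suppose instead that, for arbitrarily small $q$, some sequence $\xi$ has $\max_iV_i(\xi)\le v^*+c\kappa$.

Let $\mathcal F$ be the set of pairs $(k,l)$ for which $\xi$ and $\xi^+$ order the looks $(1,k)$ and $(2,l)$ differently. Put $u_k\equiv r_1^{k-h}$ and $u'_l\equiv r_2^{l-h}$. Let $\chi_{kl}=1$ if $u'_l\ge u_k$, which is when $\xi^+$ makes $(2,l)$ first, and let $\chi_{kl}=-1$ otherwise. By \eqref{eq:exchange},
\[
\frac{p_1(V_1(\xi)-v^*)}{c}=\frac1e-\sum_{\mathcal F}\chi_{kl}u_k,\qquad\frac{p_2(V_2(\xi)-v^*)}{c}=-\frac1e+\sum_{\mathcal F}\chi_{kl}u'_l.
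\]
Both series converge absolutely, because $\xi$ and $\xi^+$ have finite payoffs. The two quantities are at most $p_1\kappa$ and $p_2\kappa$, and their sum is $\sum_{\mathcal F}|u'_l-u_k|\ge0$. Hence
\begin{equation}\label{eq:two}
\sum_{\mathcal F}|u'_l-u_k|\le\kappa\qquad\text{and}\qquad\Big|\sum_{\mathcal F}\chi_{kl}u_k-\frac1e\Big|\le\kappa.
\end{equation}

We first show that the pairs with $k\ne l$ contribute $o(1)$ to the second sum. We have $u'_l=u_ke^{\lambda_2g}$, where $g\equiv k-l+(k-h)\lambda/M$. There are two cases.
\begin{enumerate}
\item If $|g|\ge M^{-1/2}$, then $|u'_l-u_k|\ge u_k\lambda/(2\sqrt M)$ for small $q$. By \eqref{eq:two}, the sum of $u_k$ over such pairs in $\mathcal F$ is at most $2\kappa\sqrt M/\lambda=o(1)$.
\item If $|g|<M^{-1/2}$ and $k\ne l$, then $|k-h|\lambda>M-\sqrt M$. As $h\lambda\le\log(3/2)$, this forces $k>h$. Each $k$ belongs to at most one such pair, so the sum of $u_k$ over them is at most $e^{-M+\sqrt M}/q$. This is $o(1)$ by the choice of $M$.
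\end{enumerate}

Now let $\mathcal K\equiv\{k:(k,k)\in\mathcal F\}$. When $k=l$, we have $g=-(\log u_k)/M$, so $\chi_{kk}=1$ exactly when $u_k\le1$. Also $u_k\le3/2$, so $|u'_k-u_k|\ge(1-o(1))(\lambda/M)\,u_k|\log u_k|$ uniformly in $k$. For small $q$, \eqref{eq:two} therefore implies
\begin{equation}\label{eq:diag}
\sum_{k\in\mathcal K}u_k|\log u_k|\le\frac1e-\epsilon\qquad\text{and}\qquad\sum_{k\in\mathcal K}\chi_{kk}u_k=\frac1e+o(1).
\end{equation}

To see that these two statements conflict, define
\[
X\equiv\sum_{k\in\mathcal K:\,u_k\le1/e}u_k,\qquad Y\equiv\sum_{k\in\mathcal K:\,u_k>1/e}|1-u_k|.
\]
The second sum has finitely many terms, and for each of them $\chi_{kk}u_k=\chi_{kk}-|1-u_k|$. So $\sum_{k\in\mathcal K}\chi_{kk}u_k$ differs from $X-Y$ by an integer.

For $u\le1/e$ we have $u|\log u|\ge u$. For $u>1/e$ we have $u|\log u|\ge|1-u|/(e-1)$, by concavity on $[1/e,1]$ and by $u\log u\ge u-1$ for $u>1$. The first statement in \eqref{eq:diag} thus gives $X+Y/(e-1)\le1/e-\epsilon$, and so
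\[
1/e-1+\epsilon\le X-Y\le1/e-\epsilon.
\]
Therefore $X-Y$ is at distance at least $\epsilon$ from $1/e+\mathbb Z$. This contradicts the second statement in \eqref{eq:diag}.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:two}
As $q\to0$,
\[
\Pi_2(q)\sim\frac{4}{27e}\cdot\frac{q^3}{\log(1/q)}.
\]
Moreover, there are absolute constants $c_1,c_2>0$ such that, for every $q\in(0,1)$,
\[
\frac{c_1q^3}{\log(2/q)}\le\Pi(q)\le\frac{c_2q^3}{\log(2/q)}.
\]
\end{theorem}

\begin{proof}
The first claim combines Propositions \ref{prop:up2} and \ref{prop:low2}. For small $q$, the second follows from the first, from $\Pi\ge\Pi_2$ and from Theorem \ref{thm:upper}. It extends to all $q$ because $\Pi$ is nondecreasing and, by Proposition \ref{prop:allq}, at most 1.
\end{proof}

\section{Conclusion}\label{sec:concl}

The worth of randomization to the searcher is governed by the largest detection probability. When detection is nearly certain, a fixed search plan can take almost twice as long as an optimal mixture. When no detection probability exceeds a small $q$, a fixed plan that is known to the hider loses only a fraction $O(q^3/\log(1/q))$, however many boxes there are. A loss of this order already occurs with two boxes whose detection probabilities are almost, but not exactly, equal.

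For general $n$, a gap remains between the constants $4/(27e)$ and $2$ in \eqref{eq:main}. Additional boxes create more ties, but also more ways to repair them, and it is natural to ask whether $\Pi(q)\sim\Pi_2(q)$. Further, our proof of Theorem \ref{thm:upper} requires $q$ to be very small. It would be useful to improve the explicit bound in Proposition \ref{prop:allq} for moderate $q$.

\appendix
\section{Proof of Lemma \ref{lem:relax}}\label{app}

Give $\mathcal C$ the product topology, in which it is compact. Let $\mathcal R$ be the set of $\mathbf u\in\mathbb R^n$ such that $\mathbf u\ge V(\eta)$ componentwise for some Borel probability measure $\eta$ on $\mathcal C$. The function $V_i$ on $\mathcal C$ is an increasing limit of continuous functions, namely the expected times spent on the first $m$ searches. So $\eta\mapsto V_i(\eta)$ is lower semicontinuous on the weakly compact set of probability measures. It follows that $\mathcal R$ is a nonempty closed convex subset of $[0,\infty)^n$, and that it is closed under increasing any coordinate.

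First, we show that $V(z)\in\mathcal R$. If $\p$ is interior and $\xi$ is a Gittins search sequence against $\p$, then \eqref{eq:pairs} gives
\[
\p\cdot V(z)\ge\p\cdot V(\xi)\ge\inf_{\mathbf u\in\mathcal R}\p\cdot\mathbf u.
\]
For any nonnegative vector $\p$, apply this to a multiple of $\p+\alpha\mathbf 1$ and let $\alpha\downarrow0$. Since $\mathcal R\subset[0,\infty)^n$, we again get $\p\cdot V(z)\ge\inf_{\mathbf u\in\mathcal R}\p\cdot\mathbf u$. If $\p$ has a negative entry, the infimum is $-\infty$. Thus no hyperplane strictly separates $V(z)$ from $\mathcal R$, and $V(z)\in\mathcal R$.

Next, let $\delta\ge0$ be the largest number for which $\hat{\mathbf u}\equiv V(z)-\delta\mathbf 1$ lies in $\mathcal R$. Then $\hat{\mathbf u}$ is a boundary point, so it minimizes $\p\cdot\mathbf u$ over $\mathcal R$ for some hiding strategy $\p$. Choose $\eta$ with $V(\eta)\le\hat{\mathbf u}$. Under $\eta$, almost every sequence searches every box infinitely often.

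Suppose that $p_j=0$ for some $j$, and delete the first search of box $j$ from each sequence. This multiplies $V_j$ by at most $1/r_j$ and strictly lowers every other payoff, which contradicts the minimality of $\p\cdot\hat{\mathbf u}$. So $\p$ is interior, and minimality now forces $V(\eta)=\hat{\mathbf u}$.

Finally, let $\hat z$ be the array of $\eta$. Again by minimality, $\p\cdot V(\hat z)\le\p\cdot V(\xi)$ for any Gittins search sequence $\xi$ against $\p$. By \eqref{eq:pairs}, $\hat z$ is a Gittins array against $\p$. \qed

\end{document}
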